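# ON THE GENERIC UNIQUENESS OF WEIGHT-SHARING OPTIMA IN TANH, SIGMOID AND SOFTMAX NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalization bounds for bilevel architecture search depend on how many different predictors minimize the training objective. We show that, for a broad class of deep networks with shared weights, this number is generically one. The class consists of feedforward networks whose blocks are linear in their own weights and read earlier blocks through rational functions of exponentials, such as tanh, sigmoid and softmax. Weights may be shared arbitrarily within a block. We use the square loss or soft-label cross-entropy, with decay on every weight. For almost every training set of at least five examples, and almost every choice of one decay rate per block, stationary points with the same objective value agree on all inputs. For networks whose blocks form a chain, every choice of positive rates works. The number five does not depend on the depth, the width or the sharing pattern. Under these conditions the version entropy of a finite search space $\mathcal C$ is at most $\log|\mathcal C|$, as it is for strongly convex training. Moreover, a supernet trained on continuously sampled architectures assigns a unique predictor to each of its discrete architectures.

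## 1 INTRODUCTION

Bilevel architecture search fits weights on one sample and chooses among the results on another. The paper *On Weight-Sharing and Bilevel Optimization in Architecture Search*, cited below as [WS], bounds the excess risk of this procedure using the *version entropy*. This is the log covering number of the predictors that minimize some architecture's training objective. For feature map selection, strong convexity leaves one predictor per configuration. For neural architecture search (NAS), [WS] has no bound, and asks how many functionally distinct global optima a training set induces. We study two forms of this question.

*1. Does regularized training determine the predictor of a deep network with shared weights?* A standard envelope argument shows that, for generic labels, global minimizers agree on the training inputs. This says little about new inputs when weights outnumber examples. Sharing adds a real obstruction: it can force a unit to vanish on the training set without vanishing elsewhere. We prove that five generic examples remove every such obstruction. The theorem assumes weight decay, continuous labels, and nonlinearities that are rational in exponentials. Unless the blocks form a chain, it also assumes generic per-block decay rates. It covers convolutions, residual connections, gating and a form of attention with a single argument.

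*2. Does a trained supernet determine the predictor of each architecture inside it?* If two optimal sets of shared weights ranked architectures differently, the ranking would be an artifact of the solver. Under the same assumptions, we show that this almost surely does not happen when each example receives mixture weights drawn from a density. The conclusion holds for all discrete architectures at once, although none of them is ever sampled.

**Related Work:** Without regularization, overparameterized networks have positive-dimensional sets of minimizers (Cooper, 2018). With weight decay, uniqueness is known for certain shallow univariate ReLU problems (Boursier and Flammarion, 2023; Nakhleh et al., 2024) and has been studied for deep matrix factorization (Kamber and Parhi, 2026). Christof (2020) and Kim et al. (2025) give non-uniqueness results. Bottman et al. (2023) make smooth losses Morse by giving every weight its own generic decay rate, which isolates stationary points but does not compare their predictors. Identifiability theorems start from agreement on all inputs (Fefferman, 1994; Vlačić and Bölcskei, 2020), or on more generic inputs than there are parameters (Sontag, 2002). For NAS, Oymak et al. (2021) assume or establish approximate Lipschitz dependence of training on the architecture. The bounds of Balcan et al. (2025) and Le et al. (2026) concern a distribution over tasks and grow with the number of weights.

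Our main external tool is the transcendence theorem of Ax (1971), which Marcotte and Bruna (2026) have applied to interpolation by attention networks. For envelope arguments in nonconvex problems, see Cox (2020). Our invariant subspaces resemble the synchrony subspaces of Golubitsky et al. (2005). Lemma A.3 adapts the classical analysis of degenerate Gauss maps (Griffiths and Harris, 1979), and Lemma A.4 uses a version of the shorted operator (Anderson, 1971).

## 2 THE WEIGHT-SHARING TRAINING PROBLEM

A function of $(x,u)$ is **exp-rational** if it is a ratio of real polynomials in the coordinates of $x$ and the exponentials $e^{u_a}$, and its denominator is nonzero for all real $(x,u)$.

**Definition 2.1.** *An **exp-rational network** has weights $w=(w_1,\dots,w_L)$ with $w_l\in\mathbb R^{d_l}$. On input $x\in\mathbb R^n$ it computes*

$$u_l=\Phi_l(x,u_1,\dots,u_{l-1})\,w_l\in\mathbb R^{n_l},\qquad h_w(x)=u_L, \tag{1}$$

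*where the matrices $\Phi_l$ have exp-rational entries. It is a **chain** if each $\Phi_l$ depends only on $x$ and $u_{l-1}$.*

For a training set $T=\{(x_i,y_i)\}_{i=1}^m$ and rates $\lambda\in(0,\infty)^L$, the objective is

$$\mathcal L_T(w)=\sum_{i=1}^m\big[\Psi(h_w(x_i))-\langle h_w(x_i),y_i\rangle\big]+\sum_{l=1}^L\frac{\lambda_l}{2}\|w_l\|_2^2. \tag{2}$$

We allow two losses. The choice $\Psi(f)=\frac12\|f\|_2^2$ gives the square loss, up to a term free of $w$. The choice $\Psi(f)=\log(1+\sum_ae^{f_a})$ gives cross-entropy with soft labels $y\ge0$, $\sum_ay_a\le1$. In both cases (2) is coercive, so minimizers exist.

**Convolution, Gating and Attention:** The functions tanh, sigmoid and softmax are exp-rational, as are their sums and products. All rows of $\Phi_l$ act on the same vector $w_l$, so a block can be any linearly parameterized layer: dense, convolutional, graph-convolutional or equivariant. Constant entries give biases. Attention over $a=\tanh(u)$ takes two blocks, one for the logits $a_p^\top Wa_q$ and one for the values $W'\sum_q\alpha_{pq}a_q$, where $\alpha$ is the softmax of the logits.

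**Neural Architecture Search:** Consider cells of the form used in [WS],

$$x^{(i)}=\sum_{j<i}\sum_o\theta_o^{(i,j)}o^{(i,j)}(x^{(j)}).$$

Let each operation be zero, identity, average pooling, or tanh followed by a convolution. Use a trainable linear stem, and a head that is linear in the tanh of the last node. Every node is then a sum of linear images of block outputs, with coefficients polynomial in $\theta$. Appending these images as extra rows of the $\Phi_l$ puts the network in the form (1). This holds both when $\theta$ is fixed and when $\theta$ is treated as part of the input.

## 3 UNIQUENESS OF THE TRAINED PREDICTOR

**Theorem 3.1.** *Fix an exp-rational network, either of the two losses, and $m\ge5$. Outside a closed Lebesgue-null set of pairs $(T,\lambda)$, any two stationary points $w,w'$ of (2) satisfy*

$$\mathcal L_T(w)=\mathcal L_T(w')\quad\Longrightarrow\quad h_w(x)=h_{w'}(x)\quad\forall\,x\in\mathbb R^n.$$

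*In particular, all global minimizers define the same predictor. For a chain, the conclusion holds for every fixed $\lambda$, outside a closed null set of $T$.*

*Proof Summary.* If the claim fails, two analytic families of stationary points are tied on an open set. By Ax's theorem, their agreement on the training inputs persists when the block outputs and residuals are varied independently. We may then set one residual to zero, which turns that example into a test input. The main work is to show that switching off examples loses nothing. We prove that an unused example can replace any used one, and that the weights produced by all examples are spanned by those produced by triples. The full proof is in Appendix A. $\square$

**The Role of the Assumptions:** More than one example is needed, and analyticity cannot replace the exponential structure.

**Proposition 3.1.** *Consider the square loss.*

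1. *For $m=1$, some two-block exp-rational chain has at least two optimal predictors on a nonempty open set of $(T,\lambda)$.*
2. *If $\Phi_2$ may instead be polynomial in $(x,u_1)$, then for every $m$ some two-block chain has a continuum of optimal predictors on a nonempty open set of $(T,\lambda)$.*

The proof is in Appendix B. We do not know whether five is the smallest valid threshold. Theorem 3.1 does not cover ReLU-type activations, batch normalization, or two trainable linear maps with no nonlinearity between them. It also excludes weights reused along a path, unpenalized weights and hard labels. It concerns exact stationary points and gives no quantitative gap between their values.

## 4 GENERALIZATION OF BILEVEL ARCHITECTURE SEARCH

For an architecture $c\in\mathcal C$, let $H_c(T)$ be the set of predictors minimizing its objective (2). The version entropy $\Lambda(H,\varepsilon,T)$ of [WS] is the log of the $L^\infty$ covering number of $\bigcup_cH_c(T)$ at scale $\varepsilon$. A bilevel solution $\hat h$ minimizes the validation risk over this union. We take the validation loss to lie in $[0,B]$, use an independent sample of size $m_V$ from the data distribution $\mathcal D$, and write $\ell_{\mathcal D}$ for the population risk.

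**Corollary 4.1.** *Let $\mathcal C$ be a finite set of exp-rational networks, let $\mathcal D$ have a density, and let $m\ge5$. For almost every choice of per-block rates, and for every choice if all the networks are chains, almost surely each $H_c(T)$ is a singleton $\{h_c\}$. Hence $\Lambda(H,\varepsilon,T)\le\log|\mathcal C|$ for all $\varepsilon>0$, and with probability at least $1-\delta$,*

$$\ell_{\mathcal D}(\hat h)\le\min_{c\in\mathcal C}\ell_{\mathcal D}(h_c)+B\sqrt{\frac{2}{m_V}\log\frac{2|\mathcal C|}{\delta}}. \tag{3}$$

*Proof.* The first claim follows from Theorem 3.1 and Fubini's theorem. Conditional on $T$, apply Hoeffding's inequality and a union bound to the $h_c$. $\square$

The cost of selection is thus the one [WS] obtains for feature maps, whatever the number of weights.

**Shared-Weights Training:** Now give example $i$ its own mixture weights $\theta_i$, and train one supernet by using $h_w^{(\theta_i)}(x_i)$ in (2). Draw the $\theta_i$ independently of each other and of the data, from a density on the product of simplices. The concrete distributions of Xie et al. (2019) are one choice.

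**Corollary 4.2.** *Consider the supernet of Section 2, with $m\ge5$ and $\mathcal D$ having a density. For almost every $\lambda$, almost surely all optimal shared weights give the same function $(x,\theta)\mapsto h_w^{(\theta)}(x)$. They therefore rank all discrete architectures identically, and (3) holds with $h_c=h_w^{(c)}$.*

*Proof.* Apply Theorem 3.1 with input $(x,\theta)$, using affine coordinates on the simplices, and argue as before. $\square$

## REFERENCES

- [WS] *On Weight-Sharing and Bilevel Optimization in Architecture Search.*
- W. Anderson. Shorted operators. *SIAM J. Appl. Math.*, 1971.
- J. Ax. On Schanuel's conjectures. *Ann. of Math.*, 1971.
- M.-F. Balcan, A. T. Nguyen, D. Sharma. arXiv:2501.13734, 2025.
- N. Bottman, Y. Cooper, A. Lerario. arXiv:2307.15744, 2023.
- E. Boursier, N. Flammarion. Penalising the biases in norm regularisation enforces sparsity. *NeurIPS*, 2023.
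- C. Christof. arXiv:2011.03293, 2020.
- Y. Cooper. arXiv:1804.10200, 2018.
- G. Cox. Almost sure uniqueness of a global minimum without convexity. *Ann. Statist.*, 2020.
- L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.*, 1994.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- M. Golubitsky, I. Stewart, A. Török. Patterns of synchrony in coupled cell networks with multiple arrows. *SIAM J. Appl. Dyn. Syst.*, 2005.
- P. Griffiths, J. Harris. Algebraic geometry and local differential geometry. *Ann. Sci. ENS*, 1979.
- A. Kamber, R. Parhi. arXiv:2603.27072, 2026.
- S. Kim, A. Mishkin, M. Pilanci. arXiv:2411.07729; *ICLR*, 2025.
- T. Q. Le, A. T. Nguyen, V. A. Nguyen. arXiv:2602.02406, 2026.
- S. Marcotte, J. Bruna. arXiv:2610.01981, 2026.
- J. Nakhleh, J. Shenouda, R. Nowak. arXiv:2410.21696, 2024.
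- S. Oymak, M. Li, M. Soltanolkotabi. arXiv:2104.14132; *ICML*, 2021.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.
- V. Vlačić, H. Bölcskei. arXiv:2006.11727, 2020.
- S. Xie, H. Zheng, C. Liu, L. Lin. SNAS: stochastic neural architecture search. *ICLR*, 2019.

# A UNIQUENESS

This section proves Theorem 3.1.

## A.1 PRELIMINARIES

We use two published results.

**Theorem A.1** (Ax, 1971, Theorem 3). *Let $f_1,\dots,f_k$ be real-analytic on a connected open subset of $\mathbb R^N$, with no nontrivial rational linear combination constant. Let $\rho$ be the maximal rank of their Jacobian. Then the field $\mathbb R(f,e^f)$ has transcendence degree at least $k+\rho$ over $\mathbb R$.*

**Theorem A.2** (van den Dries and Miller, 1994). *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal and has analytic cell decomposition.*

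We need two standard consequences of Theorem A.2. A definable set with empty interior has null closure. A definable family of nonempty sets, indexed by a nonempty open set, has an analytic selection on some open ball.

**Lemma A.1.** *Let $U\subset\mathbb R^N$ be connected and open, with coordinates $s$. Let $p:U\to\mathbb R^N$ and $z:U\to\mathbb R^J$ be analytic, and suppose the coordinates of $s$ and $z$ lie in the field $\mathbb R(p,e^z)$. Let $\mathcal A\subset\mathbb R^J$ be cut out by all equations $\langle q,\zeta\rangle=\beta$, with $q\in\mathbb Z^J$ and $\beta\in\mathbb R$, that $z$ satisfies identically. If an exp-rational $F$ satisfies $F(p,z)\equiv0$ on $U$, then $F=0$ on $\mathbb R^N\times\mathcal A$.*

*Proof.* Fix $s_0\in U$. The functions $z_a-z_a(s_0)$ generate a finitely generated torsion-free abelian group. Let $f_1,\dots,f_k$ be a basis, so that $z=z(s_0)+Qf$ for an integer matrix $Q$. Since $f(s_0)=0$, no nontrivial rational combination of the $f_j$ is constant. Hence $\mathcal A=z(s_0)+Q\mathbb R^k$.

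Choose reals $\alpha_1,\dots,\alpha_N$ so that $f,\alpha_1s_1,\dots,\alpha_Ns_N$ remain rationally independent modulo constants. Each choice excludes only countably many values. Theorem A.1 gives transcendence degree at least $k+2N$ for these functions and their exponentials. Dropping the $N$ functions $e^{\alpha_js_j}$ shows that $\mathbb R(s,f,e^f)$ has transcendence degree at least $k+N$.

This field lies in $\mathbb R(p,e^f)$, whose $k+N$ generators are therefore algebraically independent. The numerator of $F(\pi,z(s_0)+Q\tau)$ is a Laurent polynomial in $(\pi,e^\tau)$ that vanishes at $(p,e^f)$. It is therefore zero. $\square$

## A.2 BACKPROPAGATION WITH FREE BLOCK OUTPUTS

**Setting A.1.** Place two copies of the network side by side on the same input. From now on $w_l,u_l,n_l$ and the block-diagonal $\Phi_l$ refer to this doubled network, whose output has two *halves*.

Let $X=(x_i)$ be inputs, $r=(r_i)$ residuals and $t\in\mathbb R^L$. Let $\zeta_l=(\zeta_{l,i})_i\in(\mathbb R^{n_l})^m$ be free variables standing for the block outputs. The *context* of block $l$ is $\chi=(X,\zeta_{<l})$, with components $\chi_i=(x_i,\zeta_{<l,i})$. We write $\Phi_l$ for the map $\omega\mapsto(\Phi_l(\chi_i)\omega)_i$ and put $G_l=\Phi_l\Phi_l^\top$.

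Starting from $g_{L,i}=(r_i,r_i)$, define for decreasing $l$

$$W_l=t_l\Phi_l^\top g_l,\qquad Z_l=\Phi_lW_l,$$

where, for $l<L$ and every direction $\xi$ of the variable $\zeta_l$,

$$\langle g_l,\xi\rangle=\sum_{j>l}\langle g_j,(\partial_\xi\Phi_j)W_j\rangle=\frac12\sum_{j>l}t_j\,g_j^\top(\partial_\xi G_j)g_j. \tag{4}$$

These maps are exp-rational in $((X,r,t),\zeta)$, and so are analytic everywhere. None depends on $\zeta_L$. The recursion also gives three facts.

- **(F1)** $g_l$ does not depend on $t_1,\dots,t_l$.
- **(F2)** If $r_k=0$, then $g_{l,k}=0$ for all $l$, and $W$ does not depend on $x_k$ or $\zeta_{\cdot,k}$.
- **(F3)** Permuting the examples leaves $W$ unchanged.

Suppose both copies are stationary for (2) and have the same outputs on the training inputs. Set $t_l=1/\lambda_l$ and $r_i=y_i-\nabla\Psi(h(x_i))$, and let $\zeta$ be the true block outputs. Then (4) is backpropagation, and stationarity gives $W=w$ and $Z=\zeta$.

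**Definition A.1.** *Let $A\subset[m]$. A subspace $\mathcal S=\bigoplus_l\mathcal S_l$, with $\mathcal S_l\subset(\mathbb R^{n_l})^m$, is **$A$-closed** if $Z\in\mathcal S$ for all $\zeta\in\mathcal S$, all $X$ and $t$, and all $r$ supported on $A$.*

**Lemma A.2.** *If Theorem 3.1 fails, there is a stationary pair with equal training outputs and different predictors whose block outputs $\zeta^*$ lie in an $[m]$-closed subspace $\mathcal S$ such that:*

1. *in every element of $\mathcal S_L$, the two halves agree on each example;*
2. *each $\mathcal S_l$ is spanned by the values of $Z_l$ with $\zeta\in\mathcal S$.*

*Proof.* The set of $s=(X,Y,t)$ where the conclusion fails is definable. By Theorem A.2, on some open ball there are two analytic families of stationary points with equal objective values and different predictors. Differentiating the equality of values in $y_i$ and using stationarity shows that their outputs at $x_i$ agree.

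Let $z$ be the block outputs of the pair, and let $p=(X,r,t)$. Since $z=Z(p,z)$ and $y_i=r_i+\nabla\Psi(h(x_i))$, Lemma A.1 applies. For each equation defining $\mathcal A$, apply it to $F=\langle q,Z\rangle-\beta$. This shows that $Z\in\mathcal A$ for all $\zeta\in\mathcal A$ and all $X,r,t$.

Taking $r=0$ gives $0\in\mathcal A$, so $\mathcal A$ is linear. By (F1), setting $t_1=\dots=t_{l-1}=0$ replaces $Z$ by $(0,\dots,0,Z_l,\dots,Z_L)$. Subtracting consecutive such vectors puts each $Z_l$, padded with zeros, in $\mathcal A$.

For a chain with fixed $\lambda$, use $s=(X,Y)$ and $p=(X,r)$ instead. Now $Z_l$ is homogeneous in $r$ of degree $2^{L-l}$, so scaling $r$ separates the blocks. Also, $t$ enters $Z_l$ only through a monomial factor. Thus again each $Z_l$ lies in $\mathcal A$ for all $t$.

In both cases the sum of the intersections of $\mathcal A$ with the individual blocks is $[m]$-closed. It contains $z$ and has property 1. Fix one value $\zeta^*$ of $z$, and let $\mathcal S$ be the smallest $[m]$-closed subspace containing it. The blockwise span of $Z$ over $\mathcal S$ is also closed and contains $\zeta^*$. Minimality gives property 2. $\square$

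## A.3 DIRECTIONS THAT BACKPROPAGATION IGNORES

In this subsection $\mathcal S$ is any $A$-closed subspace, $\zeta$ ranges over $\mathcal S$, and $r$ is supported on $A$. Let $\bar g_l$ be the orthogonal projection of $g_l$ onto $\mathcal S_l$, and let $\mathcal R_l^A$ be the span of all its values. The **null space** $\mathcal N_l^A$ is the orthogonal complement of $\mathcal R_l^A$ in $\mathcal S_l$. Put $\mathcal N^A=\bigoplus_l\mathcal N_l^A$.

**Lemma A.3.**

1. *Adding an element of $\mathcal N^A$ to $\zeta$ does not change $\bar g$.*
2. *For an open dense set of contexts $\chi$ of block $l$, the values of $\bar g_l$ with context $\chi$ contain a nonempty open subset of $\mathcal R_l^A$.*

*Proof.* For $l=L$ both claims hold because $\bar g_L$ is a linear function of $r$ alone. Fix $l<L$. A prime denotes blocks $l,\dots,L-1$, and $\pi=(\chi,r,t)$.

Let $\rho$ be the largest rank of $\zeta'\mapsto\bar g'$ over all $(\pi,\zeta')$. It is attained on an open dense set $O$. Put $k=\dim\mathcal S'-\rho$ and $E=\frac12\sum_{j\ge l}t_jg_j^\top G_jg_j$. With $\pi$ fixed, (4) and $Z\in\mathcal S$ give

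$$dE=\langle\bar g',d\zeta'\rangle+\langle Z',d\bar g'\rangle. \tag{5}$$

Thus $F=\langle\bar g',\zeta'\rangle-E$ satisfies $dF=\langle\zeta'-Z',d\bar g'\rangle$.

*The fibers are affine.* Near a point of $O$, with $\pi$ fixed, the constant rank theorem gives analytic coordinates $(\alpha,\beta)\in\mathbb R^\rho\times\mathbb R^k$ in which $\bar g'=\gamma(\alpha)$ for an immersion $\gamma$. Then $F$ depends only on $\alpha$, and

$$\langle\zeta'-Z',\partial_{\alpha_j}\gamma\rangle=\partial_{\alpha_j}F.$$

So along the fiber of $\bar g'$ through this point, $\zeta'-Z'$ stays in a $k$-dimensional affine subspace of $\mathcal S'$.

Suppose $k>0$. Let $p$ be affine coordinates of $\zeta'-Z'$ in that subspace, and parameterize the fiber locally by $k$ coordinates of $\zeta'$. As $Z'$ is rational in $e^{\zeta'}$, Lemma A.1 applies with $z=\zeta'$. It shows that $\bar g'$ is constant on a translate of a rational subspace containing this piece of the fiber. Let $\mathcal K$ be the intersection of that rational subspace with $\mathcal S'$. Then $\dim\mathcal K\ge k$, and $\bar g'$ is constant on $\zeta'+\mathcal K$. If $k=0$, take $\mathcal K=0$.

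*One subspace works everywhere.* Only countably many $\mathcal K$ can occur. By Baire's theorem one of them works on an open subset of $O$. By analyticity, $\bar g'$ is then invariant under this $\mathcal K$ for all $(\pi,\zeta')$.

*The image fills the complement.* Let $\xi\in\mathcal K$. By (5), $E(\zeta'+s\xi)$ is affine in $s$ with slope $\langle\bar g',\xi\rangle$. It is also a ratio of exponential sums in $s$. The functions $e^{cs}$ and $se^{cs}$, for $c\in\mathbb R$, are linearly independent, so the slope is zero.

Hence $\bar g'$ takes values in $\mathcal S'\cap\mathcal K^\perp$, which has dimension at most $\rho$. On $O$, the map $\zeta'\mapsto\bar g'$ is therefore a submersion into this space. Projecting to block $l$ proves claim 2. For $l=1$, the space $\mathcal K$ is the orthogonal complement of the values of $\bar g'$, so it contains every $\mathcal N_j^A$ with $j<L$. This proves claim 1. $\square$

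A **carrier** is a family of weight subspaces $\Omega_l(\chi)$, cut out by linear equations with coefficients analytic in $\chi$, such that always

$$W_l\in\Omega_l(\chi)\qquad\text{and}\qquad\Phi_l\Omega_l(\chi)\subset\mathcal S_l.$$

Call $\chi$ *regular* if $\dim\Omega_l(\chi)$ is minimal. Regular contexts form an open dense set, on which the orthogonal projector $P_l$ onto $\Omega_l(\chi)$ is analytic. Put $\bar G_l=\Phi_lP_l\Phi_l^\top$. Since $P_l\Phi_l^\top$ vanishes on $\mathcal S_l^\perp$, at every context we have

$$W_l=t_lP_l\Phi_l^\top\bar g_l,\qquad Z_l=t_l\bar G_l\bar g_l. \tag{6}$$

**Lemma A.4.** *For any carrier, a vector $\xi\in\mathcal S_l$ with $l<L$ lies in $\mathcal N_l^A$ if and only if, for every $j>l$, the form $\partial_\xi\bar G_j$ vanishes on $\mathcal R_j^A\times\mathcal R_j^A$ at all regular contexts.*

*Proof.* Differentiate (4) in $t_{l+1},t_{l+2},\dots$ in turn, using (F1). This shows that $\xi$ is null exactly when $g_j^\top(\partial_\xi G_j)g_j\equiv0$ for each $j>l$.

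For a fixed vector $g$, the quantity $g^\top(G_j-\bar G_j)g=\|(I-P_j)\Phi_j^\top g\|^2$ is a nonnegative function of the context. When $g$ is the current value of $g_j$, it vanishes at the current context, as we see by taking $t_j=1$. If that context is regular, its derivative vanishes too, so

$$g_j^\top(\partial_\xi G_j)g_j=\bar g_j^\top(\partial_\xi\bar G_j)\bar g_j.$$

Both implications now follow from Lemma A.3(2), polarization and continuity. $\square$

## A.4 EXCHANGING EXAMPLES

From here on, $\mathcal S$ is the subspace of Lemma A.2. It is $A$-closed for every $A$, with the common carrier $\Omega_l(\chi)=\{\omega:\Phi_l\omega\in\mathcal S_l\}$. The symbols $\mathcal R^A$ and $\mathcal N^A$ refer to $\mathcal S$.

**Lemma A.5.** *Let $\mathcal U=\bigoplus_l\mathcal U_l\subset\mathcal S$. Suppose that, for every $l$, we have $Z_l\in\mathcal U_l+\mathcal N_l^A$ whenever $\zeta\in\mathcal S$, $\zeta_{<l}\in\mathcal U_{<l}$ and $r$ is supported on $A$. Then $\mathcal S=\mathcal U+\mathcal N^A$.*

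*Proof.* Assume the conclusion for the blocks before $l$. Let $\eta\in\mathcal S_l$ be orthogonal to $\mathcal U_l+\mathcal N_l^A$, so that $\eta\in\mathcal R_l^A$.

For $r$ supported on $A$, consider $\langle\eta,Z_l\rangle=t_l\eta^\top\bar G_l\bar g_l$. By Lemmas A.3(1) and A.4, its derivative along $\mathcal N^A_{<l}$ vanishes at regular contexts, and hence everywhere. The function itself vanishes when $\zeta_{<l}\in\mathcal U_{<l}$. By the induction hypothesis it vanishes identically.

Lemma A.3(2) now gives $\eta^\top\bar G_l\eta=0$, that is $P_l\Phi_l^\top\eta=0$, on a dense set of contexts. At those contexts, (6) gives $\langle\eta,Z_l\rangle=0$ for unrestricted $r$, and continuity extends this to all contexts. Since these values span $\mathcal S_l$, we conclude that $\eta=0$. $\square$

Write $[a]_k$ for the vector equal to $a$ on example $k$ and zero on the others. Define

$$M_l=\{a:[a]_k\in\mathcal S_l\ \ \forall k\}\ \subset\ C_l=\{c:(c,\dots,c)\in\mathcal S_l\},$$

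$$\mathcal E_l=\{\xi:\ \xi_i\in C_l,\ \ \xi_i-\xi_k\in M_l\ \ \forall i,k\}\subset\mathcal S_l.$$

The space $\mathcal E=\bigoplus_l\mathcal E_l$ treats all examples alike. If $\zeta_{<l}\in\mathcal E_{<l}$, then all the $\zeta_{<l,i}$ lie in one coset $\kappa$ of $M_{<l}$. Let $\Omega_l^0(\kappa)$ consist of the weights $\omega$ such that

$$\Phi_l(x,v)\omega\in C_l,\qquad\big(\Phi_l(x,v)-\Phi_l(x',v')\big)\omega\in M_l\qquad\forall\,x,x'\in\mathbb R^n,\ \ v,v'\in\kappa. \tag{7}$$

Writing $v=\zeta_{<l,1}+a$ with $a\in M_{<l}$, and likewise for $v'$, shows that (7) is a family of linear equations analytic in $\chi$.

**Lemma A.6.** *Let $A\ne[m]$. If $\zeta\in\mathcal S$, $\zeta_{<l}\in\mathcal E_{<l}$ and $r$ is supported on $A$, then $W_l\in\Omega_l^0(\kappa)$. Moreover, $\mathcal S=\mathcal E+\mathcal N^A$.*

*Proof.* We first show that, for every $k$,

$$\big[(\Phi_l(x,v)-\Phi_l(x',v'))W_l\big]_k\in\mathcal S_l\qquad\forall\,x,x'\in\mathbb R^n,\ \ v,v'\in\kappa. \tag{8}$$

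Suppose $r_k=0$. Replacing $\chi_k$ by $(x,v)$ keeps $\zeta$ in $\mathcal S$. By (F2), it leaves $W_l$ unchanged and alters only component $k$ of $Z_l$. Subtracting two such values of $Z_l$ gives (8).

Now suppose $k\in A$, and choose $i\notin A$. Let $\mathcal U\subset\mathcal S$ be the subspace where components $i$ and $k$ agree. It satisfies the hypothesis of Lemma A.5. Indeed, if the blocks before $j$ lie in $\mathcal U$, then replacing $x_i$ by $x_k$ puts $Z_j$ in $\mathcal U_j$. The change in $Z_j$ lies in $\mathcal S_j$ and is supported on example $i$, so it is null by (F2). Hence $\mathcal S=\mathcal U+\mathcal N^A$.

We make three changes, each preserving $W_l$, the coset $\kappa$, and the conditions $\zeta\in\mathcal S$ and $\zeta_{<l}\in\mathcal E_{<l}$.

1. Add an element of $\mathcal N^A_{\ge l}$ so that $\zeta_{\ge l,i}=\zeta_{\ge l,k}$. This preserves $W_l$ by Lemma A.3(1) and (6).
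2. Replace $\chi_i$ by $\chi_k$. This preserves $W_l$ by (F2).
3. Swap $r_i$ and $r_k$. The two examples are now otherwise identical, so (F3) applies.

Afterwards $r_k=0$, which proves (8) for this $k$ too.

Equation (8) for all $k$ is the second condition in (7). In particular, the components of $Z_l\in\mathcal S_l$ are congruent modulo $M_l$. Subtracting vectors $[a]_k$ with $a\in M_l$ shows that these components lie in $C_l$, which gives the first condition. Thus $W_l\in\Omega_l^0(\kappa)$ and $Z_l\in\mathcal E_l$. Lemma A.5 with $\mathcal U=\mathcal E$ gives the last claim. $\square$

## A.5 FROM THREE EXAMPLES TO ALL

**Lemma A.7.** *There are subspaces $M_l'\subset C_l'\subset C_l$, with $M_l'\subset M_l$, such that for every $A$ with $3\le|A|<m$,*

$$\mathcal E_l\cap\mathcal N_l^A=\{\xi\in\mathcal E_l:\ \xi_i\in C_l',\ \ \xi_i-\xi_k\in M_l'\ \ \forall i,k\in A\}. \tag{9}$$

*Proof.* By Lemma A.6, $\mathcal E$ is $A$-closed with carrier $\Omega^0$. Its null spaces are $\mathcal E_l\cap\mathcal N_l^A$, by Lemma A.3(1) and $\mathcal S=\mathcal E+\mathcal N^A$. In this proof we apply Lemma A.4 to $\mathcal E$ and $\Omega^0$. Note that the projector $P_j$ and regularity then depend only on $\kappa$.

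We use downward induction on $l$. For $l=L$, take $M_L'=C_L'=0$. This works because $g_{L,i}=(r_i,r_i)$ and the halves of every element of $\mathcal S_L$ agree.

Suppose (9) holds for all $j>l$, and fix any $k\in A$. For $v\in C_{<j}$ in a regular coset, put

$$\psi_{j,b}(x,v)=P_j(v+M_{<j})\,\Phi_j(x,v)^\top b.$$

By (9), the complement of the null space in $\mathcal E_j$ is spanned by the projections of $[b']_k$ with $b'\perp C_j'$, and of $[b]_i-[b]_k$ with $b\perp M_j'$ and $i\in A$. So Lemma A.4 says that $\xi\in\mathcal E_l$ is null exactly when, for each $j>l$, all inner products among the vectors

$$\psi_{j,b'}(\chi_k),\qquad\psi_{j,b}(\chi_i)-\psi_{j,b}(\chi_k) \tag{10}$$

have zero derivative along $\xi$. Define

$$M_l'=\{a\in M_l:\ \partial_a\psi_{j,b}\equiv0\ \ \forall j>l,\ b\perp M_j'\},$$

$$C_l'=\{c\in C_l:\ (c,\dots,c)\text{ is null}\}.$$

Each inner product in (10) involves at most three examples, whose contexts range freely over a common coset. Hence $C_l'$ does not depend on $A$.

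Since $M_j'\subset C_j'$, any $\xi\in\mathcal E_l$ with $\xi_i\in M_l'$ for all $i\in A$ is null. This gives $M_l'\subset C_l'$ and the inclusion $\supset$ in (9).

Conversely, let $\xi$ be null. Choose distinct $i,i',k\in A$, put $a=\xi_i-\xi_k\in M_l$, and write $\psi=\psi_{j,b}$. Differentiate

$$\langle\psi(\chi_i)-\psi(\chi_k),\ \psi(\chi_{i'})-\psi(\chi_k)\rangle$$

along $\xi$ at a regular context with $\chi_i=\chi_k$. The first factor vanishes there, so

$$\langle\partial_a\psi(\chi_k),\ \psi(\chi_{i'})-\psi(\chi_k)\rangle=0.$$

Set $\chi_{i'}=\chi_k+sa$, which stays in the same coset, and differentiate at $s=0$. This gives $\|\partial_a\psi\|^2=0$, so $a\in M_l'$. Therefore $\xi-(\xi_k,\dots,\xi_k)$ is null, and $\xi_k\in C_l'$. $\square$

**Lemma A.8.** *If $m\ge5$, then $\mathcal R_l^{[m]}=\sum_{k\ge3}\mathcal R_l^{\{1,2,k\}}$ for every $l$.*

*Proof.* The inclusion $\supset$ is immediate. For $l=L$, equality follows from linearity in $r$. Assume it for all $j>l$, and let $\xi\in\bigcap_{k\ge3}\mathcal N_l^{\{1,2,k\}}$. It suffices to show $\xi\in\mathcal N_l^{[m]}$.

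Fix $k,k'\ge3$ and put $A=\{1,2,k,k'\}$. This is a proper subset of $[m]$ because $m\ge5$. By Lemma A.6, write $\xi=\xi'+\nu$ with $\xi'\in\mathcal E_l$ and $\nu\in\mathcal N_l^A$.

Then $\xi'$ is null for both $\{1,2,k\}$ and $\{1,2,k'\}$. These sets overlap, so (9) gives $\xi'\in\mathcal N_l^A$, and hence $\xi\in\mathcal N_l^A$.

By Lemma A.4 applied to $\mathcal S$, the form $\partial_\xi\bar G_j$ vanishes on $\mathcal R_j^{\{1,2,k\}}\times\mathcal R_j^{\{1,2,k'\}}$ for every $j>l$. As $k,k'$ are arbitrary, the induction hypothesis shows that it vanishes on $\mathcal R_j^{[m]}\times\mathcal R_j^{[m]}$. Lemma A.4 now gives $\xi\in\mathcal N_l^{[m]}$. $\square$

*Proof of Theorem 3.1.* Suppose the theorem fails, and take the stationary pair and subspace from Lemma A.2. We show by increasing induction on $l$ that $\mathcal S_l=\mathcal E_l$, and that $W_l\in\Omega_l^0(\kappa)$ for unrestricted $r$.

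Assume $\mathcal S_{<l}=\mathcal E_{<l}$. Take a context $\chi$ at which Lemma A.3(2) holds for all the triples $\{1,2,k\}$. By Lemma A.8, every value of $\bar g_l$ is a linear combination of values with context $\chi$ and residuals supported on such triples. By (6), the same is true of the values of $W_l$ with context $\chi$.

Each term of this combination lies in $\Omega_l^0(\kappa)$ by Lemma A.6, so $W_l$ does too. These contexts are dense, and (7) is a closed condition, so this holds at every context. Hence $Z_l\in\mathcal E_l$ always, and Lemma A.2(2) gives $\mathcal S_l=\mathcal E_l$.

In particular, the weights of the stationary pair satisfy (7) for the cosets determined by $\zeta^*$. Run the doubled network on any input $x$. Induction on $l$, using (7), gives

$$u_l(x)\in\zeta^*_{l,1}+M_l\subset C_l.$$

By Lemma A.2(1), the two halves of $u_L(x)\in C_L$ agree. The two predictors are therefore equal on every input, a contradiction. $\square$

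# B COUNTEREXAMPLES

This section proves Proposition 3.1. We write the square loss as $\frac12(y-h)^2$.

## B.1 ONE EXAMPLE

Let $J$ be rotation by $90^\circ$ in $\mathbb R^2$, and consider

$$h_w(x)=w_2\big(\tanh\langle w_1,x\rangle+\tanh^2\langle w_1,Jx\rangle\big).$$

Take one example in the nonempty open set

$$\sqrt{\lambda_1\lambda_2}<|y|\,\|x_1\|<\sqrt{\lambda_1}/3.$$

The first inequality makes the Hessian at $w=0$ indefinite. Every minimizer therefore has value below $y^2/2$. It follows that its output at $x_1$ is nonzero and that $\rho=\|w_1\|\|x_1\|$ lies in $(0,1/3)$.

Put $a=\langle w_1,x_1\rangle$ and $b=\langle w_1,Jx_1\rangle$, so that $a^2+b^2=\rho^2$. If $b\ne0$, then

$$\tanh\rho-\tanh|a|\ \ge\ \frac{b^2}{2\rho\cosh^2\rho}\ >\ b^2\ \ge\ \tanh^2b.$$

Rotating $w_1$ onto $x_1$ would then permit the same output with smaller $|w_2|$. Hence $b=0$, and so $-w$ is also optimal. However,

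$$h_w(x)-h_{-w}(x)=2w_2\tanh^2\langle w_1,Jx\rangle,$$

which is not identically zero. $\square$

## B.2 POLYNOMIAL FEATURES

Let $n=m+2$ and $u_1=w_1\in\mathbb R^n$, and consider

$$h_w(x)=w_2\big(\|w_1\|^2-\langle w_1,x\rangle^2\big).$$

Put $s=w_2\|w_1\|^2$. Start from $x_i=0$, $y_i=1$ and $\lambda_1+\lambda_2<m$. Every minimizer has $0<s<1$. Indeed, $s\le0$ is worse than $w_2=\|w_1\|=1$, and $s\ge1$ is improved by shrinking $w_2$.

By continuity and locally uniform coercivity, all minimizers for nearby $(T,\lambda)$ satisfy $0<s<\min_iy_i$. Their predictions are at most $s$, so rotating $w_1$ to be orthogonal to all the $x_i$ strictly improves the objective, unless it is orthogonal already.

The orthogonal complement of the inputs has dimension at least two. Every rotation of $w_1$ within it is optimal, and these rotations give a continuum of distinct predictors. $\square$
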